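# Alternating Regret Beyond Two Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-player game, alternation lets each player drive its own incentive to deviate to zero at rate $O(1/T)$, whatever the opponent does. Hait et al. (2025) left the case of more players open and conjectured that it needs a new alternation scheme or a new notion of regret. We confirm this in a precise form and construct an optimal scheme. With three or more players, no fixed order of turns and no weighting of the resulting profiles beats the rate $1/\sqrt T$. However, if all $n$ players commit to their strategies in geometrically shrinking installments, a player with $d$ actions can guarantee regret $O(n\log d)$ for all horizons against arbitrary, colluding opponents. The same scheme gives swap regret $O(nd\log d)$, and regret $O(nd\log T)$ in $d$-dimensional convex games with bounded losses. A lower bound for all game-independent schemes shows that the optimal rate for coarse correlated equilibria is $\Theta(\min\{1,\sqrt{\log d/T},\,n\log d/T\})$. Finally, a suitable random delay on every player's decisions already permits regret $O((n\log d+\log\log T)\log T)$ against arbitrary opponents, with one decision and one loss vector per round.

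## 1 Introduction

In online learning, a learner repeatedly picks a strategy, observes a loss function, and compares its total loss with that of the best fixed action. The difference is its *regret*. If every player of a game has regret at most $R$ after $T$ rounds, their average play is an $R/T$-approximate coarse correlated equilibrium (CCE). An adversary can force $R=\Omega(\sqrt T)$, so the basic convergence rate is $1/\sqrt T$.

There are two known routes to faster rates. The first exploits the predictability of opponents who run a prescribed algorithm. It now yields regret independent of $T$ for any number of players (Liu et al., 2026; Abbadi et al., 2026). This guarantee needs everyone's cooperation, since one deviating opponent can restore the $\sqrt T$ bound.

The second route is *alternation*, in which two players update in turn. Each player's incentive to deviate is then governed by its *alternating regret*, which can be $o(\sqrt T)$ even against an adversary (Wibisono et al., 2022; Cevher et al., 2023; Hait et al., 2025). Its minimax value is $\Theta(\log d)$ for $d$ actions and $\Theta(d\log(1+T/d))$ for bounded convex losses in dimension $d$ (Tao and Zheng, 2026; Zhang, 2026). This guarantee is *unilateral*: each player secures its own equilibrium constraint without any assumption on the other.

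So far, the second route has been limited to two players. After proving that alternation finds a CCE of two-player general-sum games, Hait et al. (2025, Section 2.2) raise the case of more players. They conjecture that either the scheme or the regret notion has to change. To our knowledge, no unilateral rate better than $1/\sqrt T$ was known even for three players.

**Contributions.** We determine the optimal unilateral rate for every number of players (Theorem 1). The optimum is taken over all *schemes*, meaning all game-independent ways to schedule the players' decisions and to weight the profiles formed from them.

- In Section 3, every player commits to its strategy for round $t$ in $O(\log t)$ shrinking installments. A player can then keep the ordinary regret of the strategies it plays at $O(n\log d)$ against arbitrary opponents. We obtain similar guarantees for swap regret, and for convex games without Lipschitz or smoothness assumptions.
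- In Section 4, each player makes one decision per round and sees only its own loss vector. The only change to the usual repeated game is that decisions take effect after a random delay, with the same law for everyone. For an explicit law, a player can guarantee regret $O((n\log d+\log\log T)\log T)$ against arbitrary opponents.
- In Section 5, we prove that the rate $n\log d/T$ is optimal among all schemes once $T\ge n^2\log d$. For $n\ge3$, taking turns cannot beat $1/\sqrt T$. Moreover, any scheme that combines only decisions from a bounded time window loses a polynomial factor in $T$. Two-player alternation escapes both obstructions.

**Related Work.** Fast rates in multi-player self-play go back to Syrgkanis et al. (2015) and Daskalakis et al. (2021). Horizon-independent bounds are also given by Soleymani and Piliouras (2026) and Ha (2026). Tsuchiya et al. (2025) allow deviations, with bounds that grow with the total deviation. We do not improve the self-play rates. Like alternation, our schemes change the protocol, and in return the bounds do not depend on how the opponents behave.

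The target of our first algorithm is the clairvoyant update of Piliouras et al. (2022). They compute it by a fixed-point iteration that converges when all players follow it. Our protocol forces convergence and still leaves each player enough freedom to reach its own target. Gradual commitment is an old idea in fair exchange (Blum, 1983), and revision before a deadline is studied by Kamada and Kandori (2020). For swap regret we use the reduction of Blum and Mansour (2007), and we control its stability by the Markov chain tree theorem as in Chen and Peng (2020) and Anagnostides et al. (2022). The comparison of finite differences in Appendix B adapts an argument of Daskalakis et al. (2021).

## 2 Preliminaries

**General Notations.** We write $\Delta_d$ for the probability simplex, $e_a$ for its vertices, and $p\circ y$ for the entrywise product. Inequalities between vectors or densities are pointwise. Logarithms are natural unless a base is shown, and $O,\Omega,\Theta$ hide only absolute constants.

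### 2.1 Multi-Player Games and Regret

There are $n\ge2$ players. Player $i$ has an action set $A_i$ and a loss $u_i:A_1\times\dots\times A_n\to[0,1]$, extended multilinearly to nonnegative measures. Unless stated otherwise, the game is finite and the player under discussion has $d\ge2$ actions. The other action sets may have any size. In a *convex game*, $A_i\subset\mathbb R^d$ is a convex body and $u_i$ is convex in $a_i$.

A distribution over action profiles is an $\varepsilon$-CCE if no player gains more than $\varepsilon$ by switching to a fixed action. It is an $\varepsilon$-correlated equilibrium (CE) if the same holds for every map $\phi:A_i\to A_i$ applied to the player's action.

Suppose each player $j$ plays the mixed strategy $m_{j,t}$ in round $t$. Fix a player $i$ and write $m_t=m_{i,t}$ and $\ell_t=u_i(\cdot,m_{-i,t})$. Its regret and swap regret are

$$\mathrm{Reg}=\sup_{a}\sum_{t=1}^T\big(\langle m_t,\ell_t\rangle-\ell_t(a)\big),\qquad \mathrm{SwapReg}=\max_\phi\sum_{t=1}^T\sum_a m_t(a)\big(\ell_t(a)-\ell_t(\phi(a))\big).$$

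Divided by $T$, these are its gains from the two kinds of deviation under $\frac1T\sum_t\bigotimes_j m_{j,t}$.

### 2.2 Alternation Schemes

**Definition 1.** A *scheme* consists of:

- finitely many *slots*, each with an owner and an integer time;
- a probability distribution $W$ over tuples $\sigma=(\sigma_1,\dots,\sigma_n)$, where $\sigma_j$ is a slot of player $j$.

At the time of a slot $\sigma_j$, its owner *announces* a strategy $x(\sigma_j)$, having seen all announcements from earlier times. The output is $\mathbb E_{\sigma\sim W}\bigotimes_jx(\sigma_j)$. The scheme has *$T$ rounds* if each player's slots occupy at most $T$ distinct times.

A scheme is fixed independently of the game. Let $\mathrm{Gap}_i$ be the largest gain of player $i$ from switching to a fixed action under the output. The output is thus a $(\max_i\mathrm{Gap}_i)$-CCE. The *unilateral rate* of player $i$ is

$$\varepsilon_i=\sup_{\text{games with }|A_i|=d}\ \ \inf_{\text{algorithms of }i}\ \ \sup_{\text{opponents}}\ \mathbb E[\mathrm{Gap}_i].$$

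Simultaneous play is a scheme, and Hedge gives it $\varepsilon_i=O(\sqrt{\log d/T})$ (Freund and Schapire, 1997).

In two-player alternation, the players announce $x_1,y_1,x_2,y_2,\dots$ at successive times, and $W$ is uniform over the pairs $(x_t,y_t)$ and $(x_{t+1},y_t)$. Here $2T\cdot\mathrm{Gap}_1$ is exactly the alternating regret $\max_a\sum_t\langle x_t+x_{t+1}-2e_a,\,u_1(\cdot,y_t)\rangle$. In this way, every scheme defines its own analogue of alternating regret.

**Theorem 1.** For all $n,d\ge2$ and $T\ge1$,

$$\inf_{T\text{-round schemes}}\ \max_i\ \varepsilon_i=\Theta\left(\min\left\{1,\ \sqrt{\frac{\log d}{T}},\ \frac{n\log d}{T}\right\}\right).$$

Simultaneous play attains the first two terms. Theorem 2(a) attains the third, and Theorem 9(a) is the lower bound.

## 3 $O(n\log d)$ Regret against Arbitrary Opponents

A learner who sees $\ell_t$ before choosing $m_t$ can have bounded regret, but not every player can move last. Our observation is that moving last is more than a player needs. It suffices that the uncommitted part of its strategy always stays comparable to its remaining uncertainty about the loss. This can hold for all players at once.

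**The installment scheme.** Let

$$\lambda(s,t)=\min\{1,\,8^{t-s}/t^2\}\quad\text{for }1\le s\le t,\qquad \lambda(s,t)=0\quad\text{for }s>t.$$

This is the fraction of the round-$t$ strategy that is uncommitted when round $s$ begins. Note that $\lambda(1,t)=1$. In round $s$, each player $j$ announces a strategy $x^s_{j,t}$ for every $t$ with $\lambda(s,t)>\lambda(s+1,t)$. In round $t$ it plays

$$m_{j,t}=\sum_{s\le t}\big(\lambda(s,t)-\lambda(s+1,t)\big)\,x^s_{j,t}. \tag{1}$$

An announcement for round $s+k$ requires $8^{k-1}<(s+k)^2\le4^ks^2$. Hence a player makes at most $4+2\log_2s$ announcements in round $s$. Stopping after round $T$ with output $\frac1T\sum_t\bigotimes_jm_{j,t}$ gives a $T$-round scheme in which $\mathrm{Gap}_i=\mathrm{Reg}/T$.

**Theorem 2.** In the installment scheme, each of the following is guaranteed by a deterministic algorithm, for all $T$ and all behaviors of the opponents.

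- (a) In a finite game, $\mathrm{Reg}\le128\,n\log d+1$.
- (b) In a convex game where all announcements are pure actions, $\mathrm{Reg}\le128\,nd\log T+2$.
- (c) In a finite game, $\mathrm{SwapReg}\le384\,nd\log d+1$.

All three follow from one reduction. A *rule* is a sequence of maps $F_t$ that send loss functions $g_1,\dots,g_t:A_i\to[0,1]$ to a distribution on $A_i$. A rule may thus use the current loss.

**Definition 2.** A rule is *$\kappa$-stable* if for all $t$ and all loss sequences $g,g'$,

$$F_t(g')\ge\Big(1-\kappa\sum_{\tau\le t}(3/2)^{t-\tau}\|g_\tau-g'_\tau\|_\infty\Big)F_t(g).$$

Let $c^s_{j,t}$ be the part of the sum (1) announced before round $s$. It has mass $1-\lambda(s,t)$. When round $s$ begins, player $i$ knows the partial loss $\ell^s_t=u_i(\cdot,c^s_{-i,t})$. This is nondecreasing in $s$ and satisfies

$$0\le\ell_t-\ell_t^s\le1-(1-\lambda(s,t))^{n-1}\le n\lambda(s,t). \tag{2}$$

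Only $O(\log(s+1))$ partial losses change in round $s$, and they are all the feedback that the player needs.

> **Algorithm 1: Following a rule by installments**
>
> In round $s$, for each $t$ with $\lambda(s,t)>\lambda(s+1,t)$, compute $p_t^s=F_t(\ell_1^s,\dots,\ell_t^s)$ and announce
> $$x_t^s=\frac{(1-\lambda(s+1,t))\,p_t^s-(1-\lambda(s,t))\,p_t^{s-1}}{\lambda(s,t)-\lambda(s+1,t)}.$$
> The second term is omitted when $\lambda(s,t)=1$.

**Lemma 3.** If $F$ is $\frac1{64n}$-stable, then against any opponents every $x^s_t$ is a probability distribution, and

$$\|m_t-F_t(\ell_1,\dots,\ell_t)\|_1\le\frac1{32t^2}.$$

*Proof.* The announcement has total mass one, and it is nonnegative if $\lambda(s,t)=1$. Suppose that $\lambda:=\lambda(s,t)<1$, so that $s\ge2$ and $\lambda=8^{t-s}/t^2$. For $\tau\le t$ we have $t/\tau\le2^{t-\tau}$. By (2) and monotonicity,

$$\|\ell_\tau^s-\ell_\tau^{s-1}\|_\infty\le n\,8^{\tau-s+1}/\tau^2\le8n\lambda\,2^{\tau-t}.$$

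Since $\sum_{k\ge0}(3/4)^k=4$, stability gives $p_t^s\ge(1-\lambda/2)p_t^{s-1}$. Also $\lambda(s+1,t)\le\lambda/8$. Therefore

$$(1-\lambda(s+1,t))\,p_t^s\ge(1-\lambda/8)(1-\lambda/2)\,p_t^{s-1}\ge(1-\lambda)\,p_t^{s-1},$$

which shows $x_t^s\ge0$.

The sum (1) telescopes to $m_t=p_t^t=F_t(\ell_1,\dots,\ell_{t-1},\ell_t^t)$. By (2), $\|\ell_t-\ell_t^t\|_\infty\le n/t^2$. Stability then gives $m_t\ge(1-\frac1{64t^2})F_t(\ell_1,\dots,\ell_t)$, which implies the claim. ∎

*Proof of Theorem 2.* By Lemma 3, the regret and swap regret of Algorithm 1 exceed those of the rule by at most $\sum_t1/(32t^2)\le1$. It remains to choose the rules.

Let $p_0$ be uniform on $A_i$ and let $F_t(g)=p_t=Z_t^{-1}\exp(-\eta\sum_{\tau\le t}g_\tau)\,p_0$. This rule is $2\eta$-stable, so we take $\eta=1/(128n)$. Jensen's inequality gives $Z_{t-1}/Z_t=\langle p_t,e^{\eta g_t}\rangle\ge e^{\eta\langle p_t,g_t\rangle}$. Multiplying over $t$ and applying Jensen's inequality again, we obtain the standard bound

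$$\sum_{t\le T}\langle p_t,g_t\rangle\le-\frac{\log Z_T}{\eta}\le\sum_{t\le T}\langle\pi,g_t\rangle+\frac{\mathrm{KL}(\pi,p_0)}{\eta} \tag{3}$$

for every distribution $\pi$. Taking $\pi=e_a$ proves (a).

For (b), the player runs the same algorithm on densities and announces the barycenter of each $x_t^s$. Every $\ell_t$ is convex, so this can only lower its loss. Given $a\in A_i$, let $\pi$ be uniform on $(1-\frac1T)a+\frac1TA_i$. Then $\mathrm{KL}(\pi,p_0)=d\log T$ and $\langle\pi,\ell_t\rangle\le\ell_t(a)+1/T$, so (3) proves (b).

For (c), Appendix A gives a $6\eta$-stable rule with swap regret at most $d\log d/\eta$ for any $\eta\le1/24$. Take $\eta=1/(384n)$. ∎

**Corollary 4.** If all players use the algorithms of Theorem 2, with $d$ bounding their numbers of actions or dimensions, the output is respectively an $O(n\log d/T)$-CCE, an $O(nd\log(2T)/T)$-CCE, or an $O(nd\log d/T)$-CE. If only some players use them, the equilibrium constraints of those players still hold.

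The bounds hold for every realized sequence of announcements, so the players may announce simultaneously or in turn. Giving each installment its own turn yields a round-robin scheme with one announcement per turn, at the cost of a factor $O(\log T)$ in the rates.

## 4 Another Scheme with Standard Feedback

The installment scheme needs advance information about the opponents' commitments. We now remove this need, in finite games with a known horizon $T\ge2$. Set

$$r=\lceil\log_2T\rceil,\qquad b=n+1,\qquad q=1-\frac1{128\,rb}.$$

Let $\Lambda=G_0+\dots+G_{r-1}$, where the $G_j$ are independent geometric variables with $\Pr(G_j\ge k)=q^{(1+jb)k}$. Since $\mathbb EG_j\le\frac1{(1+jb)(1-q)}$, we have $\mathbb E\Lambda\le128\,r(n+2+\log r)$.

**The delay scheme.** Each player $j$ chooses an initial strategy $x_{j,0}$, and we set $x_{j,s}=x_{j,0}$ for $s<0$. In round $t$, the players simultaneously choose strategies $x_{j,t}$. Each acts according to the strategy it chose $\Lambda$ rounds earlier, with independent delays, so $m_{j,t}=\mathbb E[x_{j,t-\Lambda}]$. Player $i$ then observes only its expected loss vector $\ell_t=u_i(\cdot,m_{-i,t})$.

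For a bounded sequence $z=(z_t)_{t\in\mathbb Z}$ and $\alpha\ge1$, define

$$(Sz)_t=z_{t-1},\qquad D_\alpha=\frac{I-q^\alpha S}{1-q^\alpha}.$$

The inverse $D_\alpha^{-1}=(1-q^\alpha)\sum_{k\ge0}q^{\alpha k}S^k$ averages over a geometric delay. A player who wants to play the sequence $m$ must therefore choose $x=D_{1+(r-1)b}\cdots D_{1+b}D_1m$. The difficulty is that this operator has very large coefficients of both signs, while $x$ must stay in the simplex.

> **Algorithm 2: Learning under random delays**
>
> Set $\eta=(1-q)/6$, and let $p_t,m_t,x_t$ be uniform for $t\le0$. In round $t=1,\dots,T$:
>
> 1. Set $m_t=3p_{t-1}-2p_{t-2}$ and choose $x_t=(D_{1+(r-1)b}\cdots D_1m)_t$.
> 2. Observe $\ell_t$ and set $y_t=\Pr(\Lambda<t)\,\ell_t$.
> 3. Set $p_t(a)=p_{t-1}(a)\big/\big(1+\eta(y_t(a)-\theta_t)\big)$, where $\theta_t\in[0,1]$ makes the entries sum to one.

The sum in step 3 is increasing in $\theta_t$, at most one at $\theta_t=0$, and at least one at $\theta_t=1$. So $\theta_t$ exists and is unique.

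**Theorem 5.** In the delay scheme, against any opponents, every $x_t$ chosen by Algorithm 2 lies in $\Delta_d$, and

$$\mathrm{Reg}\le768(n+1)\,r\log d+2\,\mathbb E\Lambda+1=O\big((n\log d+\log\log T)\log T\big).$$

The proof rests on a closure property of the delay. For a compact convex set $K$, let $\mathcal C_\alpha^j(K)$ be the set of bounded sequences $z$ such that $D_{\alpha+(j-1)b}\cdots D_{\alpha+b}D_\alpha z$ takes values in $K$. For $j=0$ these are the $K$-valued sequences. Each class is convex and invariant under $S$. Since $D_\alpha^{-1}$ is an average, $\mathcal C^j_\alpha\subseteq\mathcal C^{j-1}_\alpha$. By definition, $z\in\mathcal C^j_\alpha$ if and only if $D_\alpha z\in\mathcal C_{\alpha+b}^{j-1}$.

**Lemma 6.** Let $\Gamma:K_1\times\dots\times K_k\to K$ be affine in each argument. If $z^l\in\mathcal C^j_{\alpha_l}(K_l)$ for each $l$, then $\Gamma(z^1,\dots,z^k)\in\mathcal C^j_\alpha(K)$, where $\alpha=\sum_l\alpha_l$.

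*Proof.* We use induction on $j$, the case $j=0$ being immediate. Let $\rho_l=q^{\alpha_l}$. Substitute $z^l=(1-\rho_l)D_{\alpha_l}z^l+\rho_lSz^l$ for $l=1,\dots,k$ in turn, each time in the term whose earlier arguments are all shifted. Rearranging gives

$$D_\alpha\Gamma(z^1,\dots,z^k)=\sum_{l=1}^k\frac{\rho_1\cdots\rho_{l-1}(1-\rho_l)}{1-\rho_1\cdots\rho_k}\,\Gamma(Sz^1,\dots,Sz^{l-1},D_{\alpha_l}z^l,z^{l+1},\dots,z^k).$$

The coefficients are nonnegative and sum to one. In each term, the arguments lie in classes of order $j-1$ whose parameters sum to $\alpha+b$. By induction, the right-hand side lies in $\mathcal C_{\alpha+b}^{j-1}(K)$. ∎

The exponents $1+jb$ count the particles of a branching process in which each particle splits into $n+2$. This mirrors Wild's (1951) expansion for equations with a multilinear right-hand side.

For the analysis, fix the opponents' choices and extend them arbitrarily beyond round $T$. Let $c_t=\Pr(1\le t-\Lambda\le T)$ and $y_t=c_t\ell_t$ for all $t\in\mathbb Z$, and run the algorithm forever on $y$. This changes nothing up to round $T$.

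The sequence $c$ and the $n-1$ opponents' played sequences lie in classes $\mathcal C^r_1$. Lemma 6 therefore gives

$$y\in\mathcal C_n^r([0,1]^d),\qquad\text{and also}\qquad\sum_t\|y_t\|_\infty\le\sum_tc_t=T. \tag{4}$$

Clearing the denominator in step 3 and summing over $a$ shows that $\theta_t=\langle p_t,y_t\rangle$. Hence, for all $t\in\mathbb Z$,

$$v_t:=p_t-p_{t-1}=\eta\big(\langle p_t,y_t\rangle p_t-p_t\circ y_t\big). \tag{5}$$

**Lemma 7.** The sequence $m$ lies in $\mathcal C_1^r(\Delta_d)$. In particular, $x_t\in\Delta_d$ for all $t$.

*Proof.* For $\gamma\in[0,1]$, the map

$$\Psi_\gamma(p,p',y)=p-\gamma\,p\circ y+\gamma\langle p,y\rangle p'$$

is affine in each argument and sends $\Delta_d\times\Delta_d\times[0,1]^d$ into $\Delta_d$. By (5), for $0\le\beta\le1/\eta$,

$$p+\beta v=\Psi_{\beta\eta}(p,p,y),\qquad p-\beta v=\Psi_{\beta\eta}(p,p,\mathbf 1-y).$$

Since $1+1+n=1+b$, Lemma 6 and (4) show that, for $j\le r$,

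$$p\in\mathcal C_1^j(\Delta_d)\ \Longrightarrow\ p+\beta v\in\mathcal C_{1+b}^j(\Delta_d)\quad\text{whenever }|\beta|\le1/\eta. \tag{6}$$

Let $k=q/(1-q)$, so that $D_1=I+k(I-S)$ and $1/\eta=6k+6$. We have $D_1p=p+kv$. Starting from $p\in\mathcal C_1^0(\Delta_d)$, repeated use of (6) gives $p\in\mathcal C_1^r(\Delta_d)$.

Finally, $m=S(p+2v)$ and

$$D_1(p+2v)=\tfrac12\big(p+(6k+5)v\big)+\tfrac12S(p-4kv).$$

By (6) this lies in $\mathcal C_{1+b}^{r-1}(\Delta_d)$, which proves the lemma. ∎

The next lemma says that playing the extrapolation $m_t$ costs almost nothing compared with playing $p_t$, which uses the current loss. Its proof is in Appendix B.

**Lemma 8.** $\sum_{t\ge1}\langle m_t-p_t,y_t\rangle\le1$.

*Proof of Theorem 5.* Feasibility is Lemma 7. For any action $a$, step 3 gives

$$\log\frac{p_t(a)}{p_{t-1}(a)}=-\log\big(1+\eta(y_t(a)-\theta_t)\big)\ge\eta\langle p_t-e_a,y_t\rangle.$$

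Summing over $t$ and adding Lemma 8 yields $\sum_{t\ge1}\langle m_t-e_a,y_t\rangle\le\eta^{-1}\log d+1$. The regret against $a$ differs from this sum by at most

$$\sum_{t=1}^T(1-c_t)+\sum_{t>T}c_t=2\sum_{t=1}^T\Pr(\Lambda\ge t)\le2\,\mathbb E\Lambda.$$

Since $1/\eta=768(n+1)r$, the theorem follows. ∎

## 5 Lower Bounds for All Schemes

A scheme is *turn-based* if each player has at most one slot per time, and every tuple in the support of $W$ consists of the players' most recent slots at some time. This covers simultaneous play, alternation, round robin, and every other fixed order of moves, with arbitrary weights.

The *span* of a tuple of slots is its latest time minus its earliest time. The span of a scheme is the largest span in the support of $W$. Two-player alternation is turn-based and has span one.

**Theorem 9.** For a $T$-round scheme, let $\varepsilon=\max_i\varepsilon_i$.

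- (a) Every scheme has $\varepsilon=\Omega(\min\{1,\sqrt{\log d/T},\,n\log d/T\})$. For convex games in dimension $d$, the same holds with $d$ in place of $\log d$.
- (b) If $n\ge3$ and the scheme is turn-based, then $\varepsilon=\Omega(\min\{1,\sqrt{\log d/T}\})$.
- (c) If $n\ge3$ and the span is at most $K$, then $\varepsilon=\Omega\big(T^{-1+2^{-K-1}}\big)$.

Parts (b) and (c) are our precise form of the conjecture of Hait et al. (2025). Reordering the turns gives no speedup. Mixing boundedly many consecutive iterates, as alternating regret does, cannot reach the rate $\mathrm{polylog}(T)/T$.

The proofs are in Appendix C, and the idea is as follows. The opponents attach random signs to a set of profiles. The player can exploit a sign only on profiles where its own announcement came last, and at most one player is last in any profile. With $k$ signs of equal weight, the best fixed action gains about $\sqrt k$, while a typical player recovers only $k/n$. Taking $k$ of order $n^2$ gives (a). With three players, the opponents can also select profiles on which some player is rarely or never last, which gives (b) and (c).

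## 6 Conclusion and Open Problems

The unilateral guarantee of alternation extends to any number of players, with optimal rate $\Theta(n\log d/T)$ for long horizons. Taking turns cannot achieve it, but gradual commitment can.

Several questions remain open.

- With one announcement per round and $n\ge3$, our bounds leave a factor $\log T$, and we do not know whether it is necessary.
- The span needed for the rate $\mathrm{polylog}(T)/T$ lies between $\Omega(\log\log T)$ and $O(\log T)$.
- The bound for convex games is tight only up to a factor $\log T$, and we have no matching lower bound for swap regret.
- Our lower bounds give the opponents many actions, so better rates may be possible when all action sets are small.

## Appendix A. Omitted Details in Section 3

We construct the rule used in Theorem 2(c). Let $\eta\le1/24$. Define $p_t=F_t(g)$ recursively as a distribution satisfying $p_t=p_tQ_t$, where the stochastic matrix $Q_t$ has rows

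$$Q_t(a,\cdot)\propto\exp\Big(-\eta\sum_{\tau\le t}p_\tau(a)g_\tau\Big).$$

The map $p_t\mapsto p_tQ_t$ is continuous, so a solution exists by Brouwer's theorem.

**Swap regret.** We have $\langle p_t,g_t\rangle=\sum_a\langle Q_t(a,\cdot),p_t(a)g_t\rangle$. Apply (3) to row $a$, with losses $p_t(a)g_t$ and comparator $\phi(a)$, and sum over $a$. This bounds the swap regret by $d\log d/\eta$.

**Stability.** For two loss sequences $g,g'$, let

$$\delta_t=\|g_t-g'_t\|_\infty,\qquad E_t=\sum_{\tau\le t}\big(\delta_\tau+\|p_\tau-p'_\tau\|_1\big).$$

Let $\beta_a=\|\sum_{\tau\le t}(p_\tau(a)g_\tau-p'_\tau(a)g'_\tau)\|_\infty$. Then $\sum_a\beta_a\le E_t$, and corresponding entries in row $a$ of $Q_t$ and $Q'_t$ are within a factor $e^{2\eta\beta_a}$ of each other.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the product of the tree's transition probabilities. Each product uses at most one entry from each row, so it changes by at most a factor $e^{2\eta E_t}$. After normalization,

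$$p_t'\ge e^{-4\eta E_t}p_t\ge(1-4\eta E_t)\,p_t.$$

It follows that $\|p_t-p'_t\|_1\le8\eta E_t\le E_t/3$, and hence $E_t\le\frac32(E_{t-1}+\delta_t)$. Thus $E_t\le\frac32\sum_{\tau\le t}(3/2)^{t-\tau}\delta_\tau$, and the rule is $6\eta$-stable. ∎

## Appendix B. Omitted Details in Section 4

*Proof of Lemma 8.* For square-summable sequences, define

$$[z,z']=\sum_{t\in\mathbb Z}\mathrm{Cov}_{p_t}(z_t,z'_t),\qquad \|z\|^2=[z,z].$$

Let $U=S^{-1}$, $\nabla=U-I$, and $N_h=\|\nabla^hy\|$. By (5), $\langle v_t,w\rangle=-\eta\,\mathrm{Cov}_{p_t}(y_t,w)$ for every vector $w$. Since $m_t-p_t=2v_{t-1}-v_t$,

$$\sum_t\langle m_t-p_t,y_t\rangle=-\eta\,[y,\,y+2\nabla y]\le\eta\,(2N_0N_1-N_0^2).$$

If $N_1\le N_0/2$, this is nonpositive. In any case it is at most $\eta N_1^2$. It therefore suffices to show that $N_1>N_0/2$ implies $N_1\le1$.

**Comparing successive differences.** Step 3 gives $(1-\eta)p_t\le p_{t-1}\le(1+\eta)p_t$. Since $\mathrm{Var}_p(w)=\min_c\sum_ap(a)(w(a)-c)^2$, it follows that $\big|\|Uz\|^2-\|z\|^2\big|\le\eta\|z\|^2$. By polarization,

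$$\big|[Uz,Uz']-[z,z']\big|\le\eta\|z\|\|z'\|.$$

Applying this with $z'=\nabla z$ gives

$$\|\nabla z\|^2=[Uz,\nabla z]-[z,\nabla z]\le-[Uz,\nabla^2z]+\eta\|z\|\|\nabla z\|.$$

With $z=\nabla^hy$, we obtain

$$N_{h+1}^2\le(1+\eta)N_hN_{h+2}+\eta N_hN_{h+1}. \tag{7}$$

Suppose that $N_1>N_0/2$. Then $N_0>0$ by (7). Write $s_h=N_{h+1}/N_h$. As long as $s_h>0$, inequality (7) says that $1+s_h\le(1+\eta)(1+s_{h+1})$. Since $s_0>1/2$ and $(1+\eta)^r\le6/5$, induction gives $s_h\ge1/4$ for all $h<r$. Hence $N_1\le4^rN_r$.

**Bounding the highest difference.** The operator

$$(I-S)D_\alpha^{-1}=(1-q^\alpha)(I-SD_\alpha^{-1})$$

has norm at most $2\alpha(1-q)$ in the supremum norm. For $\alpha\le rb$ this is at most $1/64$. By (4), $y$ is obtained from a $[0,1]^d$-valued sequence by applying $D_\alpha^{-1}$ for $\alpha=n,\,n+b,\dots,\,n+(r-1)b$. Therefore $\sup_t\|(\nabla^ry)_t\|_\infty\le64^{-r}$.

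Also by (4), $\sum_t\|(\nabla^ry)_t\|_\infty\le2^rT$. Thus $N_r^2\le32^{-r}T$, and $N_1^2\le16^rN_r^2\le2^{-r}T\le1$. ∎

## Appendix C. Omitted Details in Section 5

Player $i$ is *last* in a tuple $\sigma$ if $\sigma_i$ is strictly later than every other slot of $\sigma$. Let $N=T+1$.

**Lemma 10.** Fix a $T$-round scheme and, for each $i$, a set $E_i$ of tuples of the opponents' slots. Let

$$\mu=\frac1n\sum_iW(\sigma_{-i}\in E_i),\qquad \nu=\frac1n\sum_iW(\sigma_{-i}\in E_i\text{ and }i\text{ is last}).$$

For all integers $k\ge1$ and $1\le B\le\log_2d$,

$$\varepsilon\ge\frac12\min\Big\{1,\frac{Bk}{N}\Big\}\Big(\frac{\mu}{\sqrt{2k}}-\nu\Big).$$

For convex games in dimension $d$, this holds with $B=d$.

*Proof.* Fix $i$. The *epoch* of a slot is the number of distinct times of player $i$'s slots that are no later than it. This lies in $\{0,\dots,T\}$. The epoch of $\sigma_{-i}$ is the largest epoch among its slots. Let $w_h$ be the probability that $\sigma_{-i}$ belongs to $E_i$ and has epoch $h$. Let $w'_h$ be the probability that, in addition, $i$ is last.

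By averaging, there is a set $H$ of $\min\{Bk,N\}$ epochs with

$$\sum_{h\in H}\Big(\frac{w_h}{\sqrt{2k}}-w'_h\Big)\ge\frac{|H|}N\sum_{h=0}^T\Big(\frac{w_h}{\sqrt{2k}}-w'_h\Big). \tag{8}$$

Split $H$ into groups $H_1,\dots,H_B$ of size at most $k$.

*The game.* Player $i$ has actions $a\in\{\pm1\}^B$, with duplicates added if needed. In the convex case it has actions $a\in[-1,1]^d$. An action of an opponent is one of its own slots together with a sign; in the convex case, these are the vertices of its simplex of actions.

Suppose the opponents' actions name a tuple in $E_i$ whose epoch lies in $H_c$. Then the loss of player $i$ is $(1+\xi a_c)/2$, where $\xi$ is the sign of the first opponent whose slot attains that epoch. In all other cases the loss is $1/2$.

*The opponents.* They draw independent uniform signs $\xi_0,\dots,\xi_T$. In each slot of epoch $h$, its owner announces that slot together with $\xi_h$.

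If $i$ is not last in $\sigma$, every announcement seen before $\sigma_i$ has a smaller epoch than $\sigma_{-i}$. So $x(\sigma_i)$ is independent of the relevant sign, and its expected loss is $1/2$. Losses are nonnegative, so the player's overall expected loss is at least $\frac12-\frac12\sum_{h\in H}w'_h$.

The best fixed action has loss $\frac12-\frac12\sum_c|\sum_{h\in H_c}w_h\xi_h|$. Khintchine's inequality (Szarek, 1976) and the Cauchy–Schwarz inequality give

$$\mathbb E\Big|\sum_{h\in H_c}w_h\xi_h\Big|\ge\Big(\frac12\sum_{h\in H_c}w_h^2\Big)^{1/2}\ge\frac1{\sqrt{2k}}\sum_{h\in H_c}w_h.$$

Thus $\varepsilon_i$ is at least half of the left-hand side of (8). Averaging over $i$ proves the lemma. ∎

*Proof of Theorem 9(a).* Let $E_i$ contain all tuples, so that $\mu=1$ and $\nu\le1/n$. Take $B=\lfloor\log_2d\rfloor$, or $B=d$ in the convex case, and let

$$k=\min\{\lfloor n^2/4\rfloor,\ \lceil N/B\rceil\}.$$

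Then $\nu\le1/(2\sqrt k)$, and Lemma 10 gives

$$\varepsilon\ge\frac{\min\{1,Bk/N\}}{10\sqrt k}.$$

If $k=\lceil N/B\rceil$, this is $\Omega(\min\{1,\sqrt{B/T}\})$. Otherwise it equals $B\sqrt k/(10N)=\Omega(nB/T)$. ∎

*Proof of Theorem 9(b).* List the distinct tuples of most recent slots in chronological order as $\sigma^1,\sigma^2,\dots$. Let $E_i$ contain those tuples of the opponents' slots that occur in no listed tuple where $i$ is last. Then $\nu=0$.

Suppose that $\sigma^l_{-i}\notin E_i$. Then $i$ is last in some $\sigma^{l'}$ with $\sigma^{l'}_{-i}=\sigma^l_{-i}$. Slots only move forward in time, so all listed tuples between these two agree outside coordinate $i$. If $l'\le l$, then $i$ is last in $\sigma^l$. If $l'>l$, then $i$ is the only player whose slot changes from $\sigma^l$ to $\sigma^{l+1}$.

For each $l$, at most two players meet one of these conditions. Hence $\mu\ge(n-2)/n\ge1/3$. Apply Lemma 10 with $B=\lfloor\log_2d\rfloor$ and $k=\lceil N/B\rceil$. ∎

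*Proof of Theorem 9(c).* Let $\omega_j$ be the probability under $W$ that $\sigma$ has span at least $j$, so that $\omega_0=1$ and $\omega_{K+1}=0$. Fix $0\le j\le K$, and let $E_i$ contain the tuples of span at least $j$.

Deleting one slot from a tuple preserves its span for at least $n-2$ choices of the slot. Hence $\mu\ge\omega_j/3$. If $\sigma_{-i}\in E_i$ and $i$ is last, then $\sigma$ has span at least $j+1$. Hence $\nu\le\omega_{j+1}$.

Put $R=\max\{1,\varepsilon N\}$. Lemma 10 with $B=1$ gives, for $1\le k\le N$,

$$\omega_j\le3\sqrt{2k}\,\big(\omega_{j+1}+2R/k\big).$$

Let $z_j=\max\{\omega_j,R/N\}$, which is at most $R$, and choose $k=\lceil R/z_{j+1}\rceil$. Then $k\le N$ and $k\le2R/z_{j+1}$, so $\omega_j\le18\sqrt{Rz_{j+1}}$. The same bound holds for $R/N$. Therefore

$$\frac{z_j}{324R}\le\Big(\frac{z_{j+1}}{324R}\Big)^{1/2}.$$

Iterating from $z_{K+1}=R/N$ down to $z_0\ge1$ yields $324R\ge N^{2^{-K-1}}$. By part (a), $\varepsilon N=\Omega(1)$, so $R=O(\varepsilon N)$. This gives $\varepsilon=\Omega(T^{-1+2^{-K-1}})$. ∎
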